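\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark} \newtheorem{theorem}{Theorem}
\theoremstyle{remark} \newtheorem{remark}{Remark}

\newcommand{\Ec}[1]{\mathbb{E}\{#1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\EOL}{E_{\text{OL}}}
\newcommand{\Emin}{E_{\text{OL-min}}}
\newcommand{\KOL}{K_{\text{OL}}}
\newcommand{\Dth}{D_{\text{th}}}
\newcommand{\Es}{E_{\text{sep}}^{(\rho_s)}}
\newcommand{\Ez}{E_{\text{sep}}^{(\rho_z)}}

\title{A Short Proof of the Energy-Distortion Bound for Ozarow--Leung
Transmission over the Symmetric Gaussian Broadcast Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the energy that the Ozarow--Leung (OL) scheme needs to
deliver two correlated Gaussian sources of equal variance, at a common
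distortion, over the symmetric two-user Gaussian broadcast channel with
noiseless feedback. Murin, Kaspi, Dabora and G\"und\"uz bounded this energy
through an asymptotic analysis at low power. We give a short, self-contained
proof of their bound for its full range of parameters. The proof rests on one
linear combination of the error variance and the magnitude of the error
covariance, which is monotone in time at every power. We also recover the
tightness of the bound for this scheme as the power vanishes, and prove that
the bound lies between the two separation-based bounds of the same authors, as
their numerical results suggested.
\end{abstract}

\section{Introduction}

We consider a transmitter that observes two correlated Gaussian sources and
conveys one to each receiver of a Gaussian broadcast channel with noiseless
causal feedback (GBCF). Performance is measured by the {\em energy-distortion
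tradeoff} (EDT) of Jain {\em et al.} \cite{Jain}: the least energy per source
sample that meets a given mean square error (MSE), when any number of channel
uses is allowed. Throughout, the setting is symmetric, meaning that the two
users have equal source variances, equal noise variances and equal MSE targets.

In the feedback scheme of Schalkwijk and Kailath \cite{SK}, the transmitter
repeatedly sends the current estimation error of the receiver. Ozarow and Leung
\cite{OL} carried this idea over to the GBCF by sending a signed sum of the two
errors. They also derived recursions for the variances and the correlation
coefficient of these errors; see \cite[Sec.~II-B]{MKD} for a review. Murin,
Kaspi, Dabora and G\"und\"uz applied this {\em OL scheme} to the joint
source-channel coding (JSCC) of correlated Gaussian sources, and bounded the
number of channel uses it takes to reach a target MSE \cite{MKDG-IT}.

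The EDT of the symmetric GBCF was studied by the same authors in \cite{MKDG}.
That work contains a cut-set lower bound, two upper bounds from separate
source-channel coding (SSCC), and its central result, a closed-form upper bound
$\EOL(D)$ on the energy of the OL scheme \cite[Thm.~4]{MKDG}. The proof of this
last result is outlined in \cite{MKDG}, with the details deferred to the long
version \cite{MKDG-E}. It constructs an upper bound on the number of channel
uses at power $P$, shows that this bound is asymptotically exact, and evaluates
the resulting energy as $P\to0$. The analysis treats two regimes separately:
the correlation coefficient of the errors first decays, and then stays near
zero.\footnote{This account relies on the outline in \cite{MKDG} and on our
recollection of \cite{MKDG-E}. None of our arguments depends on it.}
We know of no other proof.

{\bf{\slshape Main Contributions}:}
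We prove \cite[Thm.~4]{MKDG}, for the same scheme and the same parameters, from
a second-moment calculation, a monotonicity observation and an elementary
integral. The key is to follow the {\em unnormalized} covariance of the errors.
A channel use that lowers the MSE by $\delta$ lowers the magnitude of this
covariance by at most $(2-\rho_z)\delta$, where $\rho_z$ is the correlation
coefficient of the noises. This holds at every time and every power, so we need
neither expand in $P$ nor locate the time at which the regime changes.

The argument gives the explicit energy bound $(1+P/\sigma_z^2)\EOL(D)+P$ for
every $P>0$, where $\sigma_z^2$ is the noise variance. It also expresses
$\EOL(D)$ as a single integral, from which we obtain two complements. The first
is the tightness of the bound as $P\to0$, which is already stated in
\cite{MKDG}. The second is the ordering of the three upper bounds, which
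\cite[Sec.~IV]{MKDG} reports on numerical evidence. We do not re-derive the
cut-set and SSCC bounds.

Section~\ref{sec:prob} defines the problem and the scheme, and
Section~\ref{sec:bounds} contains the theorems and their proofs.
Section~\ref{sec:num} gives two numerical examples, and Section~\ref{sec:conc}
concludes.

{\bf{\slshape Notation}:} Expectation is written $\Ec{\cdot}$, and logarithms
are natural. We set $[x]^+\triangleq\max\{x,0\}$. The sign function is
$\sgn(x)=1$ for $x\ge0$ and $\sgn(x)=-1$ for $x<0$.

\section{Problem Definition}\label{sec:prob}

\subsection{The Channel and the EDT}

The model is that of \cite{MKDG}. The source pair $(S_1,S_2)$ is zero-mean and
jointly Gaussian, with common variance $\sigma_s^2>0$ and correlation
coefficient $\rho_s$, $|\rho_s|<1$. At time $k$, receiver Rx$_i$ observes
\begin{equation}
Y_{i,k}=X_k+Z_{i,k},\qquad i=1,2.
\end{equation}
The noise pairs $(Z_{1,k},Z_{2,k})$ are independent over time and independent
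of the sources. Each is zero-mean and jointly Gaussian, with common variance
$\sigma_z^2>0$ and correlation coefficient $\rho_z$, $|\rho_z|<1$.

A code sends $m$ independent copies of $(S_1,S_2)$ in $n$ channel uses. The
input $X_k$ may depend on the sources and on both output sequences up to time
$k-1$, and Rx$_i$ estimates the copies of $S_i$ from its own outputs. We speak
of a $(D,E,m,n)$ code if the MSE per sample is at most $D$ at each receiver and
$\sum_{k=1}^n\Ec{X_k^2}\le mE$. For $0<D\le\sigma_s^2$, the EDT $E(D)$ is the
least $E$ such that, for every $\eps>0$, a $(D+\eps,E+\eps,m,n)$ code exists
for some $m$ and $n$.

\subsection{The OL Scheme}

The scheme handles one source pair at a time ($m=1$), at a fixed power $P>0$.
Let $\hat S_i^{(k)}$ be the estimate held by Rx$_i$ after $k$ channel uses,
starting from $\hat S_i^{(0)}=0$. The errors
$\eps_{i,k}\triangleq\hat S_i^{(k)}-S_i$ have zero mean, and the transmitter
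knows them through the feedback. Denote their variances by $\alpha_{i,k}$ and
their correlation coefficient by $\rho_k$. For $k\ge0$, the transmitter sends
\begin{equation}\label{eq:enc}
X_{k+1}=\sqrt{\frac{P}{2(1+|\rho_k|)}}
\left(\frac{\eps_{1,k}}{\sqrt{\alpha_{1,k}}}
+\frac{\sgn(\rho_k)\,\eps_{2,k}}{\sqrt{\alpha_{2,k}}}\right),
\end{equation}
so that $\Ec{X_{k+1}^2}=P$. The receivers then update their estimates:
\begin{equation}\label{eq:dec}
\hat S_i^{(k+1)}=\hat S_i^{(k)}
-\frac{\Ec{\eps_{i,k}Y_{i,k+1}}}{\Ec{Y_{i,k+1}^2}}\,Y_{i,k+1}.
\end{equation}

Let $\KOL(P,D)$ be the first $k\ge0$ at which both MSEs are at most $D$.
Stopping at that time costs energy $P\KOL(P,D)$, so the minimal energy of the
scheme is
\begin{equation}
\Emin(D)\triangleq\inf_{P>0}P\KOL(P,D).
\end{equation}
By the definition of the EDT, $E(D)\le\Emin(D)$.

\section{Bounds on the Energy of the OL Scheme}\label{sec:bounds}

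\subsection{The Upper Bound on $E(D)$ via JSCC}

As in \cite{MKDG}, let
$\Dth\triangleq\sigma_s^2(2-\rho_z-|\rho_s|)/(2-\rho_z)$, which lies in
$(0,\sigma_s^2]$. For $D\ge\Dth$, define
\begin{subequations}\label{eq:EOL}
\begin{multline}\label{eq:EOLa}
\EOL(D)\triangleq\frac{2\sigma_z^2}{3-\rho_z}\\
\times\log\frac{\sigma_s^2(1+|\rho_s|)}
{D+(2-\rho_z)(D-\sigma_s^2)+\sigma_s^2|\rho_s|},
\end{multline}
and for $D<\Dth$, define
\begin{multline}\label{eq:EOLb}
\EOL(D)\triangleq2\sigma_z^2\log\frac{\Dth}{D}\\
+\frac{2\sigma_z^2}{3-\rho_z}
\log\frac{(2-\rho_z)(1+|\rho_s|)}{2-\rho_z-|\rho_s|}.
\end{multline}
\end{subequations}
The last assertion of the following theorem is \cite[Thm.~4]{MKDG}.

\begin{theorem}\label{thm:main}
In the symmetric setting of Section~\ref{sec:prob}, for all
$0<D\le\sigma_s^2$ and $P>0$,
\begin{equation}\label{eq:K}
\KOL(P,D)\le
\left\lceil\Big(\frac1P+\frac1{\sigma_z^2}\Big)\EOL(D)\right\rceil .
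\end{equation}
Consequently, $E(D)\le\Emin(D)\le\EOL(D)$.
\end{theorem}

\begin{IEEEproof}
Put $t\triangleq P/(P+\sigma_z^2)$, $b\triangleq2-\rho_z$ and
$\gamma_k\triangleq|\Ec{\eps_{1,k}\eps_{2,k}}|$.

{\em Step 1 (One channel use):}
Suppose that both errors have the same variance $\alpha_k>0$, as they do at
$k=0$. Let $U_1\triangleq\eps_{1,k}$ and
$U_2\triangleq\sgn(\rho_k)\eps_{2,k}$. Then $\Ec{U_1U_2}=\gamma_k$, and
\eqref{eq:enc} reads
\[
X_{k+1}=\sqrt{\frac{P}{2(\alpha_k+\gamma_k)}}\,(U_1+U_2).
\]
The normalized outputs $W_j\triangleq Y_{j,k+1}/\sqrt{P+\sigma_z^2}$ have unit
variance, and their correlation is
\[
r\triangleq\Ec{W_1W_2}=\rho_z+t(1-\rho_z)\ge\rho_z .
\]
The new noise pair is independent of $(U_1,U_2)$, so for all $i,j\in\{1,2\}$,
\begin{equation}\label{eq:delta}
\Ec{U_iW_j}=\sqrt{\delta_k},\quad\text{where }
\delta_k\triangleq\frac t2(\alpha_k+\gamma_k).
\end{equation}
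By \eqref{eq:dec}, the new errors are $U_i-\sqrt{\delta_k}\,W_i$, up to sign.
Their variances are therefore equal again, and
\begin{equation}\label{eq:rec}
\alpha_{k+1}=\alpha_k-\delta_k,\qquad
\gamma_{k+1}=\big|\gamma_k-(2-r)\delta_k\big|.
\end{equation}
Since $\gamma_k\le\alpha_k$, we have $0<\delta_k\le t\alpha_k<\alpha_k$. Thus
$\alpha_{k+1}>0$, and by induction \eqref{eq:rec} holds for all $k\ge0$.

{\em Step 2 (A monotone quantity):}
As $2-r\le b$, \eqref{eq:rec} gives
$\gamma_{k+1}\ge\gamma_k-b(\alpha_k-\alpha_{k+1})$. That is,
{\em $\gamma_k-b\alpha_k$ never decreases}. Its initial value is
$\sigma_s^2|\rho_s|-b\sigma_s^2$, and also $\gamma_k\ge0$. Hence
$\alpha_k+\gamma_k\ge h(\alpha_k)$, where
\begin{equation}\label{eq:h}
h(x)\triangleq x+\big[\sigma_s^2|\rho_s|-b(\sigma_s^2-x)\big]^+ .
\end{equation}
The function $h$ equals $x$ on $(0,\Dth]$, and then grows with slope
$3-\rho_z$ up to $h(\sigma_s^2)=\sigma_s^2(1+|\rho_s|)$. Integrating $1/h$ over
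these two linear pieces gives exactly \eqref{eq:EOL}:
\begin{equation}\label{eq:int}
\EOL(D)=2\sigma_z^2\int_D^{\sigma_s^2}\frac{dx}{h(x)} .
\end{equation}

{\em Step 3 (Counting channel uses):}
Since $h$ is positive and increasing, Step 2 and \eqref{eq:delta} give, for
every $k$,
\[
\int_{\alpha_{k+1}}^{\alpha_k}\frac{dx}{h(x)}
\ge\frac{\delta_k}{h(\alpha_k)}
\ge\frac{\delta_k}{\alpha_k+\gamma_k}=\frac t2 .
\]
Summing over $0\le k<n$ yields $\EOL(\alpha_n)\ge nt\sigma_z^2$. By
\eqref{eq:int}, $\EOL$ is strictly decreasing, so $\alpha_n\le D$ whenever
$nt\sigma_z^2\ge\EOL(D)$. This is \eqref{eq:K}, because
$1/(t\sigma_z^2)=1/P+1/\sigma_z^2$. It follows that
\begin{equation}\label{eq:upper}
P\KOL(P,D)\le\Big(1+\frac P{\sigma_z^2}\Big)\EOL(D)+P,
\end{equation}
and letting $P\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
The pair \eqref{eq:rec} is the symmetric case of the recursions of Ozarow and
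Leung \cite[Eqs.~(5)--(7)]{OL}, written for $\gamma_k=\alpha_k|\rho_k|$ in
place of $\rho_k$. The recursion for $\rho_k$ is nonlinear, whereas
\eqref{eq:rec} is linear apart from one absolute value. That absolute value
accounts for all the sign changes of $\rho_k$, and an upper bound on the energy
needs only $|x|\ge x$ and $|x|\ge0$. These two inequalities produce the two
pieces of $h$, and hence the two cases of \eqref{eq:EOL}. Step~3 is a standard
comparison of a sum with an integral, used for example in \cite{KUW} to bound
the running time of a decreasing process.
\end{remark}

\subsection{Tightness at Low Power}

The proof outline in \cite{MKDG} also asserts that the bound is exact in the
limit $P\to0$. Theorem~\ref{thm:main} does not need this fact, but it follows
by reversing the estimates above.

\begin{theorem}\label{thm:tight}
In the symmetric setting of Section~\ref{sec:prob}, for all
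$0<D\le\sigma_s^2$ and $P>0$,
\begin{equation}\label{eq:lower}
P\KOL(P,D)\ge\Big(1+\frac{7P\sigma_s^2}{\sigma_z^2D}\Big)^{-1}\EOL(D).
\end{equation}
Consequently, $P\KOL(P,D)\to\EOL(D)$ as $P\to0$.
\end{theorem}

\begin{IEEEproof}
Let $\eta\triangleq t\sigma_s^2$, so that $\delta_k\le\eta$ for all $k$. Since
$0<2-r<3$, \eqref{eq:rec} gives
$\gamma_{k+1}\le\max\{\gamma_k-(2-r)\delta_k,\,3\eta\}$. By induction,
\[
\gamma_k\le
\max\big\{\sigma_s^2|\rho_s|-(2-r)(\sigma_s^2-\alpha_k),\,3\eta\big\}.
\]
As $2-r\ge b-2t$, this implies $\alpha_k+\gamma_k\le h(\alpha_k)+3\eta$.

Let $I_k\triangleq[\alpha_{k+1},\alpha_k]\cap[D,\sigma_s^2]$. The slope of $h$
is less than $4$, and $h\ge D$ on $I_k$. Hence, for $x\in I_k$,
\[
\alpha_k+\gamma_k\le h(x)+7\eta\le(1+7\eta/D)\,h(x).
\]
The length of $I_k$ is at most $\delta_k$, so \eqref{eq:delta} gives
$\int_{I_k}dx/h(x)\le(1+7\eta/D)\,t/2$. Summing over $0\le k<\KOL(P,D)$ and
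using \eqref{eq:int}, we obtain
\[
\EOL(D)\le(1+7\eta/D)\,t\sigma_z^2\,\KOL(P,D).
\]
Now $t\le P/\sigma_z^2$ yields \eqref{eq:lower}. The limit follows from
\eqref{eq:upper} and \eqref{eq:lower}.
\end{IEEEproof}

\subsection{Comparison with the SSCC Bounds}

Put $D_0\triangleq\sigma_s^2(1-|\rho_s|)$. The energies of the two SSCC schemes
in \cite[Thms.~2 and 3]{MKDG}, which compress the sources jointly and
separately, respectively, are
\begin{align*}
\Es(D)&=\begin{cases}
\sigma_z^2\log\dfrac{\sigma_s^2(1+|\rho_s|)}{2D-D_0}, & D>D_0,\\[2mm]
\sigma_z^2\log\dfrac{\sigma_s^4(1-\rho_s^2)}{D^2}, & D\le D_0,
\end{cases}\\
\Ez(D)&=2\sigma_z^2\log\frac{\sigma_s^2}{D}.
\end{align*}

\begin{theorem}\label{thm:order}
For all $|\rho_s|<1$, $|\rho_z|<1$ and $0<D\le\sigma_s^2$,
\[
\Es(D)\le\EOL(D)\le\Ez(D).
\]
Both inequalities are strict if $\rho_s\ne0$ and $D<\sigma_s^2$.
\end{theorem}

\begin{IEEEproof}
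Let $h_1(x)\triangleq x+[x-D_0]^+$, which is \eqref{eq:h} with $b$ replaced by
$1$. Direct integration shows that the right side of \eqref{eq:int} becomes
$\Es(D)$ when $h(x)$ is replaced by $h_1(x)$, and $\Ez(D)$ when it is replaced
by $x$. Since $b>1$, we have $h_1(x)\ge h(x)\ge x$ on $(0,\sigma_s^2]$. If
$\rho_s\neq0$, both of these inequalities are strict on the nonempty interval
$(\Dth,\sigma_s^2)$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Both examples use $\sigma_s^2=\sigma_z^2=1$. The first illustrates Step~2. Take
$\rho_s=0.9$, $\rho_z=0.5$ and $P=0.25$, so that $t=0.2$, $r=0.6$ and
$\Dth=0.4$. Table~\ref{tab:traj} lists the iterates of \eqref{eq:rec} next to
the lower bound $h(\alpha_k)-\alpha_k$ on $\gamma_k$. For $D=0.3$ the scheme
stops after $8$ channel uses, and \eqref{eq:K} guarantees at most $10$. The
energy spent is $2$, compared with the low-power limit $\EOL(0.3)\approx1.82$.

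\begin{table}[t]
\centering
\caption{The OL scheme with $\rho_s=0.9$, $\rho_z=0.5$, $P=0.25$}
\label{tab:traj}
\begin{tabular}{c|ccc}
$k$ & $\alpha_k$ & $\gamma_k$ & $h(\alpha_k)-\alpha_k$\\ \hline
0 & 1.000 & 0.900 & 0.900\\
1 & 0.810 & 0.634 & 0.615\\
2 & 0.666 & 0.432 & 0.398\\
3 & 0.556 & 0.278 & 0.234\\
4 & 0.472 & 0.161 & 0.109\\
5 & 0.409 & 0.073 & 0.014\\
6 & 0.361 & 0.005 & 0\\
7 & 0.324 & 0.046 & 0\\
8 & 0.287 & 0.006 & 0
\end{tabular}
\end{table}

The second example shows that the inequality $\Emin(D)\le\EOL(D)$ can be
strict. Take $\rho_s=0.9$, $\rho_z=-0.9$ and $P=1$. A single channel use gives
$\alpha_1=1-1.9/4=0.525$, so $\Emin(0.525)\le1$. On the other hand,
\eqref{eq:EOLb} gives
\[
\EOL(0.525)=2\log\frac{2}{1.5225}+\frac{2}{3.9}\log2.755\approx1.065 .
\]
In view of Theorem~\ref{thm:tight}, vanishing power is therefore not always the
best choice for the OL scheme.

\section{Conclusions}\label{sec:conc}

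For the symmetric GBCF, the energy bound of \cite{MKDG} for the OL scheme
follows from the monotonicity of $\gamma_k-(2-\rho_z)\alpha_k$. This property
holds at every power, and it leads to the explicit bound \eqref{eq:K} on the
number of channel uses and to the integral formula \eqref{eq:int}. The formula
in turn places $\EOL(D)$ between the two SSCC bounds. These results concern
particular schemes, and they do not determine $E(D)$ itself.

\end{document}
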